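# Event-triggered Measurement and Calibration for Near-optimal Online Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online shadow tomography uses copies of an unknown $d$-dimensional quantum state to estimate $k$ adaptively chosen observables to accuracy $\varepsilon$. However, every answer both reveals information about the copies and disturbs them, and the known upper and lower bounds on the number of copies differ polynomially in $1/\varepsilon$. In this paper, the gap is closed up to logarithmic factors in $k$ and $1/\varepsilon$. For $d\ge\varepsilon^{-4}$, the number of copies needed is shown to be

$$
n^\star=\min\Big\{\frac{\sqrt k}{\varepsilon},\ \frac{\sqrt{\ln d}}{\varepsilon^2}\Big\}+\frac1{\varepsilon^2}.
$$

The upper bound holds for every $d$ and is attained by a protocol with two asynchronous triggers. One trigger releases replies, and the other recalibrates groups of copies whose estimates disagree. A single Lyapunov function bounds the number of calibrations. Furthermore, the copies are coupled to the measurement with graded strengths, which allows bounded calibrations to compensate for quantum disturbance.

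## I. Introduction

Estimating many expectations from one data set is a basic task in learning theory. It becomes difficult when each question depends on earlier answers, because the questions can then exploit the sampling error [2]. For quantum data the task is called online shadow tomography [3]–[5]. Here each measurement also changes the data on which later answers rely. The optimal number of copies has remained open, in particular its dependence on the accuracy.

The usual remedy is to measure so weakly that each copy moves by at most about $\varepsilon$ during the whole interaction. This paper permits a much larger disturbance and corrects it when it affects an answer. The design resembles that of Dai et al. [1] for learning-based control: output updates and model updates have separate triggers, the model is held between events, and one Lyapunov function accounts for both. In the present setting, the cost of an event is damage to the copies.

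### A. Related Works

Shadow tomography is introduced in [3], and its online form is connected to differential privacy in [4]. Bădescu and O'Donnell [5] obtain $\tilde O(\log^2k\,\log d/\varepsilon^4)$ copies, and Sinha [6] gives the dimension-free shadow tomography bound $O(\sqrt k\log k/\varepsilon^2)$. For classical data, differential privacy yields the rates

$$
\sqrt k/\varepsilon^2\qquad\text{and}\qquad \sqrt{\log d}\,\log k/\varepsilon^3 \tag{1}
$$

up to logarithms [7]. The preprint [8], cited here from memory, attains (1) for quantum states. These rates are taken as the state of the art. Guarantees that need all observables in advance do not apply to the online problem.

The lower bounds come from the classical case. They are $\Omega(\sqrt k/\varepsilon)$ in large dimension [9], and $\Omega(\sqrt{\log d}\log k/(\varepsilon^2\log(1/\varepsilon)))$ for many observables [10]. The rates (1) are essentially optimal for mechanisms that are also accurate on their own sample [10], [11], so an improvement must correct the bias of the sample. The classical gap is the subject of the recent work [12], and no priority is claimed here for the classical special case. Classical arguments do not carry over directly, since noncommuting observables have no common empirical distribution.

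Several tools are borrowed:

- The reduction to comparisons with few positive replies comes from [13], with the quantum online learner of [14].
- The measurement is a quantum jump process [15].
- Varying a single data point is the standard stability argument [7].
- Extrapolation to zero coupling is inspired by quantum error mitigation [16]. It appears here only in the analysis.

### B. Contributions

First, an event-triggered protocol is devised that answers $K$ adaptive comparisons with tolerance $\alpha$ and at most $M$ positive replies. It uses $\sqrt M/\alpha+1/\alpha^2$ copies up to logarithms, in any dimension. Second, online shadow tomography is solved with $n^\star$ copies up to logarithms. Apart from logarithms, this improves the first rate in (1) by a factor $\min\{\sqrt k,1/\varepsilon\}$ and the second by a factor $1/\varepsilon$. Finally, a matching lower bound is assembled from known classical attacks.

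### C. Notation and Structure

The norm of an operator is its spectral norm, and $B\circ W=(BW+WB)/2$. The operator $X$ acting on copy $\iota$ is written $X^{(\iota)}$. Inner products are conjugate-linear in the first argument.

Section II states the problems, Section III gives the protocol, and Section IV analyzes it. Section V derives the copy complexity, and Section VI concludes. All proofs are in the appendix.

## II. Problem Setting and Preliminaries

### A. System Description

A protocol holds $n$ copies of an unknown state $\rho$ on $\mathbb C^d$, $d\ge2$, and may measure them jointly. An analyst submits classical descriptions of observables, one at a time.

**Assumption 1.** Each query is a function of $\rho$, the previous answers and the analyst's own random bits.

Assumption 1 allows the analyst to know $\rho$ and to have unlimited computing power. By conditioning on its random bits, the analyst is taken to be deterministic in all upper bounds.

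**Remark 1.** If $\rho$ and all queries are diagonal, the model is classical adaptive data analysis on a domain of size $d$.

### B. Measurement by Competing Triggers

Let $(Q_c)$ be a finite family of commuting positive definite operators on the copies, called *rates*. Put $J_c=Q_c^{1/2}$ and $\Gamma=\sum_cQ_c$, and define

$$
V_cu=\big(t\mapsto J_ce^{-t\Gamma/2}u\big).
$$

This is a square-integrable function of $t>0$, so $V_c$ appends a tensor factor $L^2(0,\infty)$. If $f$ commutes with all rates, then

$$
V_c^\dagger fV_c=fQ_c\Gamma^{-1}. \tag{2}
$$

In particular, $\sum_cV_c^\dagger V_c=I$, so the maps $V_c$ define a measurement with outcome $c$. It is a race between exponential clocks. The winner $c$ is recorded and the waiting time $t$ is discarded.

**Lemma 1.** Let $(J_c,V_c)$ and $(J'_c,V'_c)$ arise from two families of rates with the same outcomes. For every operator $X$ on the copies and all vectors $u,u'$, possibly with additional tensor factors,

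$$
\langle u',Xu\rangle=\sum_c\Big\langle V'_cu',\ \tfrac12\big(J'_cXJ_c^{-1}+(J'_c)^{-1}XJ_c\big)V_cu\Big\rangle .
$$

*Proof:* Appendix A.

Lemma 1 charges the disturbance to individual outcomes. An outcome with rate $I$ is charged nothing, however often it occurs.

### C. Problem Formulation

**Problem 1 (comparisons).** Let $\alpha\in(0,1]$ and let $K,M\ge1$ be integers. The analyst submits Hermitian operators $B$ with $\|B\|\le1$, and each receives the reply *high* or *low*. The reply high is wrong if $\operatorname{tr}(\rho B)<-\alpha$, and the reply low is wrong if $\operatorname{tr}(\rho B)>\alpha$. The interaction ends at the latest after $K$ replies or $M$ replies high. Answer every query without a wrong reply.

**Problem 2 (online shadow tomography).** Let $\varepsilon,\delta\in(0,1)$. The analyst submits $A_1,\dots,A_k$ with $0\preceq A_t\preceq I$. With probability at least $1-\delta$, estimate every $\operatorname{tr}(\rho A_t)$ within $\varepsilon$ before the next query arrives.

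## III. Asynchronous Event-triggered Reply and Calibration

### A. Registers with Graded Coupling

Consider Problem 1. Let $L$ be the least positive integer with $2^{L-1}\ge(200L/\alpha)^2$, so that $6\le L=O(\log(2/\alpha))$. Set

$$
\theta=\frac{\alpha}{200L},\quad \eta=\frac{\theta}{8L},\quad N=\lceil40\theta^{-2}\rceil,\quad D=K+N,\quad \ell=3L,\quad R=4\ell^3,
$$

$$
b=\frac{\theta}{2\ln(2^{L+1}D)},\qquad n=\Big\lceil\frac{96L^2R^2\sqrt{M+\theta^{-2}}}{b}\Big\rceil,\qquad a=\frac{2LR}{nb}.
$$

Here $\theta$ is the trigger threshold, $b$ its softness, $\eta$ the calibration step and $N$ the cap on calibrations. The number $a$ bounds the coupling of one copy to one event. These choices give $b\le\theta$, $2^{L-1}\ge\theta^{-2}$, $N\le2^{L+5}$, and

$$
L^2R^2a^2\le\frac1{2304(M+\theta^{-2})},\qquad 64a^2(M+N)\le1,\qquad 2^{L+1}N2^{-\ell}\le1. \tag{3}
$$

The coupling weights are the Chebyshev nodes of $[0,1]$:

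$$
w_i=\sin^2\frac{(2i-1)\pi}{4\ell},\qquad \pi_i=\frac{2w_i}{\ell},\qquad i=1,\dots,\ell .
$$

They are symmetric about $1/2$, so $\sum_i\pi_i=1$.

Each copy independently receives a *type*. With probability $1/2$ it is idle and is never measured. Otherwise it receives a uniformly random register $j\in\{1,\dots,L\}$ and, independently, a uniformly random weight $w^{(\iota)}\in\{w_1,\dots,w_\ell\}$. Define the averages

$$
S_j(X)=\frac{4L}{n}\sum_{\iota\text{ in register }j}w^{(\iota)}X^{(\iota)},\qquad S_0(X)=\frac2n\sum_{\iota\text{ idle}}X^{(\iota)} .
$$

The coefficients of $S_1,\dots,S_L$ together sum to at most $4L$. The average $S_0$ is used only in the analysis.

The protocol makes one exception to this assignment: it always declares copy 1 idle. Its law is denoted by $\mathbb P_0$. The analysis also uses the law $\mathbb P$ in which copy 1 is treated like the others. Thus $\mathbb P_0$ is $\mathbb P$ conditioned on an event of probability $1/2$.

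### B. Event-trigger Design

Register $j$ has a classical calibration matrix $W_j$ with $0\preceq W_j\preceq RI$. Its estimate for the query $B$ is the observable

$$
Y_j=S_j(B\circ W_j).
$$

The $Y_j$ act on disjoint sets of copies and therefore commute. The reply trigger and the calibration trigger have the rates

$$
Q_{\rm low}=I,\qquad Q_{\rm high}=\exp\frac{Y_1}{Lb},\qquad Q_{j,s}=\exp\frac{s(Y_j-Y_{j+1})-\theta}{b}, \tag{4}
$$

where $1\le j<L$ and $s=\pm1$. Let $\operatorname{clip}$ move each eigenvalue of a Hermitian matrix to the nearest point of $[0,R]$.

**Algorithm 1.** Initialize $W_1=\dots=W_L=I$. For each query $B$:

1. Perform the measurement of Section II-B with the rates (4).
2. If the outcome is high or low, give it as the reply and wait for the next query.
3. If the outcome is $(j,s)$, calibrate by
$$
W_j\leftarrow\operatorname{clip}(W_j-s\eta B),\qquad W_{j+1}\leftarrow\operatorname{clip}(W_{j+1}+s\eta B/2).
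$$
Abort if this is the $N$-th calibration overall. Otherwise return to step 1.

The outcome high is said to *involve* register 1. The outcome $(j,s)$ involves registers $j$ and $j+1$, and low involves none. Register 1 therefore bears the cost of the replies, and each later register checks its predecessor.

By (4), every jump operator has the product form

$$
J_c=(\text{positive scalar})\cdot\bigotimes_\iota\exp\big(w^{(\iota)}Z_{c,\iota}\big),\qquad\|Z_{c,\iota}\|\le a. \tag{5}
$$

For a copy in register $j$, the operator $Z_{c,\iota}$ is a real multiple of $B\circ W_j$, and it vanishes unless $c$ involves $j$. Idle copies contribute the identity.

## IV. Performance Analysis

The sequences of outcomes form a finite tree of depth at most $D$. A node $h$ determines the current query and all $W_j$, independently of the types. Its children are written $hc$. An *antichain* is a set of nodes none of which is an ancestor of another.

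Let the root vector be a product of purifications of the copies, and put $v_{hc}=V_cv_h$. Given the types, $\|v_h\|^2$ is the probability of reaching $h$. Hence these probabilities sum to at most $1$ over an antichain and to at most $D$ over the internal nodes. Write

$$
[O]_h=\mathbb E\langle v_h,Ov_h\rangle ,
$$

where the expectation is over the types under $\mathbb P$.

Under $\mathbb P$, let $m_0\le M$ be the expected number of replies high. For $1\le j<L$, let $m_j$ be the expected number of outcomes $(j,\pm1)$, and put $m_L=0$. The expected number of outcomes involving register $j$ is then $\mu_j=m_{j-1}+m_j$.

### A. Effect of the Events on a Single Copy

Let $v^j_h(z)$ be the vector obtained when copy 1 is placed in register $j$ with weight $z$. For $z=0$ the copy is untouched, and the vector is written $v_h(0)$. The copies are exchangeable under $\mathbb P$. Therefore, for $X$ depending only on $h$ and for $j\ge1$,

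$$
\begin{aligned}
{}[S_j(X)]_h&=\sum_i\pi_i\,\mathbb E\big\langle v_h^j(w_i),X^{(1)}v_h^j(w_i)\big\rangle,\\
[S_0(X)]_h&=\mathbb E\big\langle v_h(0),X^{(1)}v_h(0)\big\rangle=\mathbb P_0(h)\operatorname{tr}(\rho X).
\end{aligned}\tag{6}
$$

**Lemma 2.** For every antichain $\mathcal A$ and every register $j$,

$$
\sum_i\pi_i\sum_{h\in\mathcal A}\mathbb E\big\|v^j_h(w_i)-v_h(0)\big\|^2\le4La^2\mu_j .
$$

*Proof:* Appendix B.

Lemma 2 bounds the damage to a register by the number of events involving it. The next lemma shows that a register also retains mass wherever $\rho$ does.

**Lemma 3.** Let $\mathcal A$ be an antichain, and let $0\preceq X_h\preceq I$ depend only on $h$. For every register $j$,

$$
\sum_{h\in\mathcal A}[S_0(X_h)]_h\le R\sum_{h\in\mathcal A}[S_j(X_h)]_h+2^{-\ell}.
$$

*Proof:* Appendix C.

**Remark 2.** Lemma 3 is the reason for the graded weights. Informally, weak measurements rotate a pure state. If all copies rotated equally, the analyst could query a projector orthogonal to the rotated state. The register would have no mass there although $\rho$ does, and no choice of $W_j$ would repair the estimate. With graded weights the copies lie along an analytic curve through the original state. A projector that nearly annihilates all of them must nearly annihilate the original state too.

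### B. Number of Calibrations and Accuracy

Let $\zeta=be^{-\theta/(2b)}=b/(2^{L+1}D)$, and put $s_{\rm low}=1$ and $s_{\rm high}=-1$.

**Lemma 4.** Let $h$ be an internal node with estimates $Y_1,\dots,Y_L$. Then

$$
[\theta/2-s(Y_j-Y_{j+1})]_{hc}\le\zeta\,\mathbb P(h)\qquad\text{for }c=(j,s), \tag{7}
$$

$$
[s_cY_L-3L\theta]_{hc}\le L\zeta\,\mathbb P(h)\qquad\text{for }c\in\{{\rm high},{\rm low}\}. \tag{8}
$$

*Proof:* Appendix D.

By (7), a calibration indicates a real disagreement between neighbors. By (8), each reply is consistent with the last register. To count the calibrations, define the Lyapunov observable

$$
\Psi=\sum_{j=1}^L2^j\Big(S_0(W_j-I)-\tfrac12S_j(W_j^2-I)\Big). \tag{9}
$$

The steps $\eta$ and $\eta/2$ in Algorithm 1 make the $S_0$ terms cancel before clipping. A calibration therefore makes progress whichever of the two registers is in error.

**Lemma 5.** The calibration counts satisfy $\sum_{j=1}^{L-1}2^jm_j\le\theta^{-2}$.

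*Proof:* Appendix E.

Lemma 5 shows that the bound on the calibrations halves from one register to the next. The last register is almost undisturbed, which yields the following guarantee.

**Theorem 1.** Under Assumption 1, with probability at least $19/20$, Algorithm 1 neither aborts nor gives a wrong reply. In every dimension, it uses

$$
n=O\Big(\Big(\frac{\sqrt M}{\alpha}+\frac1{\alpha^2}\Big)\log\frac{2K}{\alpha}\,\log^{10}\frac2\alpha\Big)
$$

copies.

*Proof:* Appendix F.

## V. Copy Complexity of Online Shadow Tomography

An estimate can be obtained by lowering a threshold until the reply is high, which needs $M=k$. Alternatively, the comparisons can check the predictions of an online learner, which needs $M=O(\varepsilon^{-2}\ln d)$. Taking the better option gives the main result.

**Theorem 2.** Under Assumption 1, for all $k\ge1$, $d\ge2$ and $\varepsilon,\delta\in(0,1)$, Problem 2 is solvable with

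$$
O\Big(n^\star\,\log\frac{2k}{\varepsilon}\,\log^{10}\frac2\varepsilon\,\log\frac2\delta\Big)
$$

copies.

*Proof:* Appendix G.

The converse follows from the attack of [9] by the composition method of [10], [17], [18]. It is included to cover all values of $k$ in one statement.

**Theorem 3.** There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$, $d\ge\varepsilon^{-4}$ and every $k\ge1$, Problem 2 requires at least $cn^\star$ copies. This holds even for diagonal states and observables.

*Proof:* Appendix H.

Theorems 2 and 3 show that, in this range, noncommuting queries cost at most logarithmic factors more than classical ones. In the regime of many observables treated in [10], the factor $\log k$ is also necessary, so only powers of $\log(1/\varepsilon)$ separate the bounds.

## VI. Conclusions

In this paper, the copy complexity of online shadow tomography is determined for $d\ge\varepsilon^{-4}$, up to logarithms of $k$ and $1/\varepsilon$. Replies and calibrations are triggered separately, and a weighted Lyapunov function shows that little damage reaches the last register. Graded couplings keep the necessary calibrations bounded in every dimension.

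Some conservatism remains. The power of $\log(1/\varepsilon)$ is large, mainly because of the extrapolation constant $R$, and the factor $\log k$ may be unnecessary in the term $\sqrt k/\varepsilon$. Moreover, only copies are counted. The protocol uses joint measurements and $d\times d$ matrices, and no claim is made about its running time.

## Appendix

### A. Proof of Lemma 1

By the definitions of $V_c$ and $V'_c$, the right-hand side equals

$$
\int_0^\infty\Big\langle u',e^{-t\Gamma'/2}\,\tfrac12(\Gamma'X+X\Gamma)\,e^{-t\Gamma/2}u\Big\rangle dt .
$$

The integrand is $-\frac{d}{dt}\langle u',e^{-t\Gamma'/2}Xe^{-t\Gamma/2}u\rangle$. Since $\Gamma$ and $\Gamma'$ are positive definite, the integral is $\langle u',Xu\rangle$. ∎

### B. Proof of Lemma 2

Fix the types of copies $2,\dots,n$ and a weight $z\in[0,1]$, and drop the superscript $j$. Enlarging $\mathcal A$ only increases the left-hand side, so assume that $\mathcal A$ meets every root-to-leaf path. Then

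$$
\sum_{h\in\mathcal A}\|v_h(z)-v_h(0)\|^2=2-2\operatorname{Re}\sum_{h\in\mathcal A}\langle v_h(0),v_h(z)\rangle .
$$

By (5), $J_c(z)=J_c(0)e^{zZ_c}$, where $Z_c=Z_{c,1}$ acts on copy 1 and commutes with $J_c(0)$. Lemma 1 with $X=I$ gives

$$
\langle v_h(0),v_h(z)\rangle=\sum_c\langle v_{hc}(0),\cosh(zZ_c)\,v_{hc}(z)\rangle .
$$

The operator $\cosh(zZ_c)-I$ has norm at most $a^2$ and vanishes unless $c$ involves $j$. Let $\mathcal T_j$ be the set of nodes whose last outcome involves $j$, and put $\mu(z)=\sum_{h\in\mathcal T_j}\|v_h(z)\|^2$. Telescoping from the root to $\mathcal A$ yields

$$
\sum_{h\in\mathcal A}\|v_h(z)-v_h(0)\|^2\le2a^2\sum_{h\in\mathcal T_j}\|v_h(0)\|\,\|v_h(z)\|\le a^2\big(\mu(0)+\mu(z)\big).
$$

Conditioning on the type of copy 1 gives

$$
\mu_j\ge\tfrac12\mathbb E\mu(0)+\frac1{2L\ell}\sum_i\mathbb E\mu(w_i).
$$

Since $\pi_i\le2/\ell$, it follows that $\mathbb E\mu(0)+\sum_i\pi_i\mathbb E\mu(w_i)\le4L\mu_j$, which proves the claim. ∎

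### C. Proof of Lemma 3

*Step 1: complex weights.* Fix the other types. For complex $|z|<5$, put $J_c(z)=J_c(0)e^{zZ_c}$ and $\Gamma(z)=\sum_cJ_c(z)^2$, and define $V_c(z)$ and $v_h(z)$ by the same formulas as before.

At each node, these operators are diagonal in one orthonormal basis that does not depend on $z$. The eigenvalues of $J_c(z)^2$ have argument at most $2a|z|<\pi/2$ in absolute value, and $J_{\rm low}(z)=I$. Hence $\operatorname{Re}\Gamma(z)\succeq I$, the vectors $v_h(z)$ are holomorphic in $z$, and

$$
V_c(z)^\dagger V_c(z)=|J_c(z)|^2\big(\operatorname{Re}\Gamma(z)\big)^{-1}.
$$

For $|z|\le4$ and $\gamma=\cos(8a)$, we have $\operatorname{Re}\big(J_c(z)^2\big)\succeq\gamma|J_c(z)|^2$. Therefore

$$
\|V_{\rm low}(z)u\|^2+\gamma\sum_{c\ne{\rm low}}\|V_c(z)u\|^2\le\|u\|^2 .
$$

Every path has at most $M+N$ outcomes other than low. Induction over the tree, the bound $\cos x\ge e^{-x^2}$ for $|x|\le1$, and (3) give

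$$
\sum_{h\in\mathcal A}\|v_h(z)\|^2\le\gamma^{-(M+N)}\le e^{64a^2(M+N)}<3 .
$$

*Step 2: polynomial approximation.* The function

$$
g(z)=\sum_{h\in\mathcal A}\mathbb E\big\langle v_h(\bar z),X_h^{(1)}v_h(z)\big\rangle
$$

is holomorphic and is nonnegative on $[0,1]$. By the Cauchy–Schwarz inequality, $|g|\le3$ on $|z|\le4$. By Cauchy's estimates, its Taylor polynomial $p$ of degree $\ell-1$ satisfies $p(0)=g(0)$ and $|p-g|\le4^{1-\ell}$ on $[0,1]$.

*Step 3: extrapolation.* Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(w_i)$. Put $\phi_i=(2i-1)\pi/(4\ell)$. The points $x_i=1-2w_i=\cos2\phi_i$ are the zeros of the Chebyshev polynomial $T_\ell$, so

$$
|\lambda_i|=\frac{T_\ell(1)}{(1-x_i)|T_\ell'(x_i)|}=\frac{\cot\phi_i}{\ell}.
$$

Since $\sin\phi_i\ge1/(2\ell)$, we obtain $|\lambda_i|\le2$ and $\pi_i\ge1/(2\ell^3)$. Thus $|\lambda_i|\le R\pi_i$, and

$$
g(0)\le R\sum_i\pi_ig(w_i)+8\ell\,4^{-\ell}.
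$$

The last term is at most $2^{-\ell}$ because $\ell\ge6$. By (6), this is the claim. ∎

### D. Proof of Lemma 4

By (2), it suffices to bound $fQ_c$ by the stated constant times $\Gamma$, where $f$ is the operator in brackets. All operators commute, so they may be treated as scalars. Only $x\le e^x$ is needed.

For $c=(j,s)$, put $x=(\theta/2-s(Y_j-Y_{j+1}))/b$. Then $fQ_c=\zeta xe^{-x}\le\zeta\le\zeta\Gamma$.

For the reply low,

$$
\begin{aligned}
Y_L-3L\theta&\le(Y_1-L\theta)+\sum_{j<L}(Y_{j+1}-Y_j-2\theta)\\
&\le Lbe^{-\theta/b}Q_{\rm high}+be^{-\theta/b}\sum_{j<L}Q_{j,-1}\le L\zeta\Gamma .
\end{aligned}
$$

For the reply high, put $y=Y_1/(Lb)$, $x_j=(Y_j-Y_{j+1}-2\theta)/b$ for $j<L$, and $x_L=-\theta/b$. Then $b\sum_{j\le L}(x_j-y)=-Y_L-(2L-1)\theta$. Since $e^y(x_j-y)\le e^{x_j}$,

$$
Q_{\rm high}(-Y_L-3L\theta)\le b\sum_{j\le L}e^{x_j}=be^{-\theta/b}\Big(1+\sum_{j<L}Q_{j,+1}\Big)\le\zeta\Gamma .
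$$

This proves (7) and (8). ∎

### E. Proof of Lemma 5

Let $U=\sum_{j=1}^{L-1}2^jm_j$, so that $\sum_{j=1}^L2^j\mu_j=2m_0+3U\le2M+3U$. Let $\Psi_h$ be (9) at node $h$, and let $P=\sum_{h\text{ leaf}}[\Psi_h]_h$. We bound $P$ from both sides.

*Step 1: upper bound.* Fix a leaf $h$ and indices $j,i$. Put $F=(W_j-I)^{(1)}$, $u=v^j_h(w_i)$ and $\Delta=v_h(0)-u$. On copy 1, $\frac12(W_j^2-I)=F+\frac12F^2$, and $F\preceq(R-1)I$. Hence

$$
\begin{aligned}
\langle v_h(0),Fv_h(0)\rangle-\langle u,(F+\tfrac12F^2)u\rangle
&=2\operatorname{Re}\langle\Delta,Fu\rangle-\tfrac12\|Fu\|^2+\langle\Delta,F\Delta\rangle\\
&\le(R+1)\|\Delta\|^2 .
\end{aligned}
$$

By (6), Lemma 2 and $R+1\le R^2$,

$$
P\le4LR^2a^2(2M+3U). \tag{10}
$$

*Step 2: decomposition.* At the root, $\Psi=0$. Telescoping with Lemma 1, applied with $J'_c=J_c$, gives

$$
P=\sum_{h,c}\Big[\Psi_h-\tfrac12\big(J_c\Psi_hJ_c^{-1}+J_c^{-1}\Psi_hJ_c\big)\Big]_{hc}+\sum_{h,c}[\Psi_{hc}-\Psi_h]_{hc}, \tag{11}
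$$

where $h$ runs over the internal nodes. The first sum is the measurement disturbance. The second is the effect of the calibrations.

*Step 3: disturbance.* If $\|Z\|\le a$, expansion in nested commutators gives

$$
\big\|\tfrac12(e^ZXe^{-Z}+e^{-Z}Xe^{Z})-X\big\|\le(\cosh2a-1)\|X\|\le4a^2\|X\| .
$$

By (5), conjugation by $J_c$ leaves the $S_0$ terms and the uninvolved registers unchanged. For an involved register, apply this bound to $X=W_j^2/2$ on each copy. Since the coefficients of $S_j$ sum to at most $4L$, the register contributes at most $2^j\cdot8LR^2a^2$ in norm. The first sum in (11) is therefore at least $-8LR^2a^2(2M+3U)$.

*Step 4: updates before clipping.* For $c=(j,s)$, the $S_0$ terms cancel, and the unclipped updates change $\Psi$ by

$$
2^j\eta\Big(s(Y_j-Y_{j+1})-\frac\eta2S_j(B^2)-\frac\eta4S_{j+1}(B^2)\Big)\succeq2^j\eta\Big(s(Y_j-Y_{j+1})-\frac\theta4\Big).
$$

The inequality uses $2L\eta=\theta/4$. By (7), these changes contribute at least

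$$
\frac{\eta\theta}4U-2^{L+1}\eta\zeta D\ge\frac{\eta\theta}4U-\eta .
$$

*Step 5: clipping.* Let $\tilde W$ be an unclipped matrix of register $j$, let $W=\operatorname{clip}\tilde W$, and let $X$ be the positive part of $\tilde W-RI$. Then $0\preceq X\preceq\eta I$. In an eigenbasis of $\tilde W$,

$$
W-\tilde W\succeq-X,\qquad \tilde W^2-W^2\succeq2RX .
$$

Clipping thus changes $\Psi$ by at least $2^j(RS_j(X)-S_0(X))$. For each $r\le N$, the nodes ending with the $r$-th calibration form an antichain. Apply Lemma 3 to $X/\eta$ for each such antichain and each register, with $X=0$ where the register is not updated. By (3), the total contribution is at least $-2^{L+1}N\eta2^{-\ell}\ge-\eta$.

*Step 6: conclusion.* Combining (10) with Steps 2–5 gives

$$
\frac{\eta\theta}4U\le12LR^2a^2(2M+3U)+2\eta .
$$

Equivalently, $U\le\kappa(2M+3U)+8/\theta$ with $\kappa=384L^2R^2a^2/\theta^2$. By (3), $\kappa\le1/(6(\theta^2M+1))$. Hence $3\kappa\le1/2$ and $2\kappa M\le\theta^{-2}/3$. Since $U$ is finite and $\theta\le1/48$,

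$$
U\le\tfrac23\theta^{-2}+16/\theta\le\theta^{-2}.
$$

This proves the lemma. ∎

### F. Proof of Theorem 1

By Lemma 5, the expected number of calibrations is at most $\theta^{-2}/2$ under $\mathbb P$, and hence at most $\theta^{-2}$ under $\mathbb P_0$. By Markov's inequality, the protocol aborts with probability at most $1/40$. Lemma 5 also gives

$$
\mu_L=m_{L-1}\le2^{1-L}\theta^{-2}\le1 .
$$

Let $\mathcal E$ be the antichain of nodes $hc$ at which the first wrong reply is given. For such a node, let $B$, $W_L$ and $Y_L$ be the values at $h$, and put $X=s_cB$. Then $\|X\|\le1$ and $\operatorname{tr}(\rho X)>\alpha$. By (6), the Cauchy–Schwarz inequality and Lemma 2,

$$
\alpha\,\mathbb P_0(\mathcal E)\le\sum_{hc\in\mathcal E}[S_0(X)]_{hc}\le\sum_{hc\in\mathcal E}[S_L(X)]_{hc}+2\sqrt{4La^2\mu_L}.
$$

The last term is at most $\theta$ by (3).

Clipping does not increase $\|W_L-I\|$. If $h$ contains $\nu(h)$ outcomes $(L-1,\pm1)$, then $\|W_L-I\|\le\eta\nu(h)/2$, and so

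$$
\|S_L(X)-s_cY_L\|\le2L\eta\,\nu(h)=\theta\nu(h)/4 .
$$

Because $\mathcal E$ is an antichain, $\sum_{hc\in\mathcal E}\mathbb P(hc)\nu(h)\le m_{L-1}\le1$.

At each node at most one of the two replies is wrong, so (8) gives

$$
\sum_{hc\in\mathcal E}[s_cY_L]_{hc}\le3L\theta+L\zeta D\le4L\theta .
$$

Altogether, $\alpha\,\mathbb P_0(\mathcal E)\le4L\theta+5\theta/4\le5L\theta=\alpha/40$. The total failure probability is at most $1/20$.

The bound on $n$ follows from $R^2=O(L^6)$, $\theta^{-1}=O(L/\alpha)$ and $b^{-1}=O(L\alpha^{-1}\log(2K/\alpha))$. ∎

### G. Proof of Theorem 2

Let $\alpha=1/\lceil6/\varepsilon\rceil$. Each reduction below, combined with the original analyst, is an analyst for Problem 1. If Algorithm 1 stops prematurely, all remaining estimates are set to $0$. We first argue on its success event.

*Case 1: $k\le\varepsilon^{-2}\ln d$.* For an observable $A$, submit $A-rI$ for $r=1,1-\alpha,\dots,\alpha$. Output the first $r$ with reply high, or $0$ if there is none. The output $r$ satisfies $r-\alpha\le\operatorname{tr}(\rho A)\le r+2\alpha$. The budgets $M=k$ and $K=k/\alpha$ suffice.

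*Case 2: $k>\varepsilon^{-2}\ln d$.* Maintain a Hermitian matrix $H$, initially $0$. For an observable $A$, compute $r=\operatorname{tr}(e^HA)/\operatorname{tr}e^H$. For $s=1$ and then $s=-1$, submit

$$
B=\tfrac12\big(s(A-rI)-4\alpha I\big).
$$

If both replies are low, output $r$, whose error is at most $6\alpha\le\varepsilon$. At a reply high, replace $H$ by $H+s\alpha A$ and start again with the same $A$.

A reply high implies $s(\operatorname{tr}(\rho A)-r)\ge2\alpha$. The Golden–Thompson inequality $\operatorname{tr}e^{H+G}\le\operatorname{tr}(e^He^G)$ and the bound $e^{s\alpha A}\preceq I+s\alpha A+\alpha^2I$ show that $\ln\operatorname{tr}e^H$ then changes by at most $s\alpha r+\alpha^2$. Therefore $\operatorname{tr}(\rho H)-\ln\operatorname{tr}e^H$ increases by at least $\alpha^2$. This quantity starts at $-\ln d$ and never exceeds $0$. The budgets $M=\lfloor\alpha^{-2}\ln d\rfloor+1$ and $K=2(k+M)=O(k)$ thus suffice.

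In both cases, Theorem 1 gives the claimed number of copies for failure probability $1/20$.

*Confidence.* Run an odd number $q$ of independent instances and output the median. For a partial transcript $\tau$ of one instance, let $\varphi(\tau)$ be the supremum, over all continuations by an analyst, of the conditional probability that this instance errs at some past or future time. Initially $\varphi\le1/20$, and at the end $\varphi$ is the indicator of an error. For every next query, the conditional expectation of $\varphi$ does not increase.

Given all transcripts, the next outputs of the instances are independent. The product of $\varphi$ over any fixed set $\mathcal I$ of instances is therefore a supermartingale, so all of them err with probability at most $20^{-|\mathcal I|}$. The median can err only if at least $q/2$ instances err. This has probability at most $2^q20^{-q/2}=5^{-q/2}$, and $q=O(\log(2/\delta))$ suffices. ∎

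### H. Proof of Theorem 3

We use [9, Theorem 3.10], in the form with a single randomized analyst given in [17]. There is a constant $C$ with the following property. For every $m\ge1$, some randomized analyst selects a distribution on at most $2^{Cm^2}$ points and asks $T\le Cm^2$ adaptive queries with values in $[-1,1]$. Against every mechanism with $m$ samples, with probability at least $1/2$, at least a quarter of the answers err by more than $0.01$. In particular, the expected squared error, averaged over the queries, is at least $c_0=10^{-5}$.

Suppose Problem 2 is solved with $n$ copies. On diagonal instances, the protocol is a classical mechanism with accuracy $2\varepsilon$ for queries with values in $[-1,1]$.

Let $g$ be a power of two with $p=4\varepsilon\sqrt{g/c_0}\le1$. Run $g$ independent analysts of the above kind on disjoint domains. Give each of their distributions mass $p/g$, and put the remaining mass on one extra point.

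In each round, combine their $g$ queries using the signs in each row of a Hadamard matrix $\mathsf H$, with value $0$ on the extra point. If $x$ is the vector of true means of their queries, the combined queries have means $(p/g)\mathsf Hx$. From the answer vector $y$, return the coordinates of $\mathsf H^{\mathsf T}y/p$, clipped to $[-1,1]$, to the respective analysts.

When the protocol succeeds, the squared error averaged over the analysts is at most $4\varepsilon^2g/p^2=c_0/4$. Some analyst therefore sees an expected average squared error of at most $c_0/4+4\delta$.

A mechanism with $m$ samples facing this analyst can simulate all the others. The simulation fails only if more than $m$ of the $n$ draws fall in this analyst's domain, which has probability at most $np/(gm)$. Hence

$$
c_0\le\frac{c_0}4+4\delta+\frac{4np}{gm}.
$$

For $\delta\le c_0/16$, this gives $n=\Omega(m\sqrt g/\varepsilon)$.

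Now assume $k\ge C$. Take the largest $m$ with $Cm^2\le\min\{k,\frac12\log_2d\}$, and the largest power of two

$$
g\le\min\Big\{\frac{k}{Cm^2},\ \frac{c_0}{16\varepsilon^2}\Big\}.
$$

Both exist when $\varepsilon_0$ is small. The construction uses at most $k$ queries and, since $d\ge\varepsilon^{-4}$, at most $d$ points. Moreover, $m^2g=\Omega(\min\{k,\varepsilon^{-2}\ln d\})$, which gives the first term of $n^\star$.

Finally, estimating a single Bernoulli mean requires $\Omega(\varepsilon^{-2})$ samples. This gives the second term and also covers $k<C$. ∎

## References

[1] X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

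[3] S. Aaronson, "Shadow tomography of quantum states," STOC, 2018.

[4] S. Aaronson and G. Rothblum, "Gentle measurement of quantum states and differential privacy," STOC, 2019.

[5] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," STOC, 2021.

[6] P. Sinha, "Dimension independent and computationally efficient shadow tomography," STOC, 2025.

[7] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," STOC, 2016.

[8] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, "Online shadow tomography matching the classical bounds," preprint, 2026. Cited from memory and not used in any proof.

[9] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," COLT, 2015; arXiv:1410.1228.

[10] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396, 2024.

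[11] K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "The limits of post-selection generalization," NeurIPS, 2018.

[12] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[13] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[14] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," NeurIPS, 2018.

[15] J. Dalibard, Y. Castin, and K. Mølmer, "Wave-function approach to dissipative processes in quantum optics," Phys. Rev. Lett., vol. 68, 1992.

[16] K. Temme, S. Bravyi, and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," Phys. Rev. Lett., vol. 119, 2017.

[17] R. Livni, "Making progress based on false discoveries," arXiv:2204.08809, 2022.

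[18] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.
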